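# Payoff-based Learning without Regret against the Best Joint Action in Time-varying Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $n$ agents playing a constrained potential game that may change arbitrarily at every iteration. The sequence of games is fixed in advance and the utilities lie in $[0,1]$. The agents know the action sets, their identifiers and the time, but each observes only its own payoff and sends no messages. We develop a learning algorithm, Payoff-based Ordered Credit Play (POCP), for agents with common randomness. Its expected accumulated potential over $T$ iterations falls short of that of the best fixed joint action by at most $\tilde O(T^{2/3})$. This exponent is optimal even for a central controller that sees all payoffs. With private randomness only, we prove that the optimal exponent lies between $1-1/n$ and $1-1/(n+17)$. The constants are necessarily at least exponential in $n$. With common randomness and interactions of bounded order, however, polynomially many iterations give any prescribed average accuracy. Finally, we obtain tracking guarantees for sensor coverage with a moving density function.

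## I. Introduction

A team of robots is often asked to optimize a common objective in surroundings that are both unknown and changing. The game theoretic approach gives each agent a utility function such that the objective is the potential of the resulting game [2], [3]. What remains is to design a learning algorithm, preferably one that uses only the payoffs actually received and respects the mobility constraints.

Goto, Hatanaka and Fujita [1], building on Zhu and Martínez [4], designed Payoff-based Inhomogeneous Partially Irrational Play (PIPIP) with two aims: to reach the global maximizers of the potential, and to adapt to environmental changes. Their analysis concerns a fixed game, and adaptability is examined by an experiment with a moving density function. In this paper, we ask whether both aims can be guaranteed together, with no assumption on how fast the game changes. Earlier work on this question can be sorted by three issues.

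The first issue is whether the game may change. Log-linear learning and its payoff-based version select potential maximizers in a fixed game [5], and finite-time bounds for log-linear learning are given in [6]. Lim and Shamma [7] show that stochastically stable states are tracked when the game drifts sufficiently slowly. These arguments need a Markov chain to mix before the game has changed.

The second issue is the quality of the outcome. Results on no-regret learning in time-varying games concern Nash equilibria [8], [9], which in a potential game may be far from optimal. Xu, Lin and Tzoumas [10] allow arbitrary changes of a submodular objective. They compete with half of the optimum, and their agents communicate their actions.

The third issue is who observes the objective. If all agents receive the same payoff and have common randomness, they can run identical copies of a bandit algorithm [11]. In the collision model of multi-player bandits, sublinear regret without collision information is due to Bubeck, Li, Peres and Sellke [12], and square-root regret to Gan [13]. These are the closest results to ours, but they rely on the known form of a collision. In a general potential game nobody observes the objective, even up to noise, and the agents do not know whether, when or with what sign they affect each other.

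The primary contribution of this paper is the algorithm POCP. On every time interval, it competes with the joint action that maximizes the potential accumulated on that interval. This holds for any sequence of constrained potential games with bounded utilities that is fixed in advance. The algorithm uses a common random signal, as does [14]. Its regret is $\tilde O(T^{2/3})$, and we prove that communication cannot improve this exponent. To our knowledge, no sublinear bound was known in this setting. The key is an identity that splits the regret of the team into individual regrets, however much the agents disagree, such that each agent can estimate its part from its own payoff.

The secondary contribution is to examine the two costs of this result, namely common randomness and a constant that is exponential in $n$. With private randomness, which is the model of [1], sublinear regret is still possible, and the optimal exponent is $1-1/n+O(1/n^2)$. With common randomness and a potential whose terms involve boundedly many agents, polynomially many iterations suffice.

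Section II fixes the model. Section III presents the algorithm and the results, and Section IV proves them. Section V treats sensor coverage, and Section VI concludes.

## II. Preliminary

### A. Time-varying Constrained Potential Games

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ has a finite action set $\mathcal A_i$ with at least two elements. We write $\mathcal A=\prod_i\mathcal A_i$ and $N=|\mathcal A|$. Starting from an arbitrary $a(0)$, agent $i$ chooses $a_i(t)\in\mathcal R_i(a_i(t-1))$ at iterations $t=1,2,\dots$

**Assumption 1.** For all $i$ and all actions, $a_i\in\mathcal R_i(a_i)$, and $a_i'\in\mathcal R_i(a_i)$ implies $a_i\in\mathcal R_i(a_i')$. Every action of an agent can be reached from every other in at most $D$ steps.

**Assumption 2.** The utilities $U_{i,t}:\mathcal A\to[0,1]$ and potentials $\phi_t:\mathcal A\to\mathbb R$ are fixed before play, and for all $a_i'\in\mathcal R_i(a_i)$,

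$$U_{i,t}(a_i',a_{-i})-U_{i,t}(a)=\phi_t(a_i',a_{-i})-\phi_t(a).\tag{1}$$

Agent $i$ receives a payoff $y_i(t)\in[0,1]$. Given the agents' random variables and all earlier payoffs, the law of $(y_i(t))_{i\in\mathcal V}$ depends only on $t$ and $a(t)$, and $y_i(t)$ has mean $U_{i,t}(a(t))$.

We call such a sequence an *environment*. Exact payoffs are a special case, and consecutive games need not be related. Summing (1) along a path shows that it holds for every $a_i'\in\mathcal A_i$. Hence $|\phi_t(a)-\phi_t(a')|\le n$ for all $a,a'$.

Each agent knows its identifier, the action sets, its own constraints, $D$ and the time. A *rule* determines each agent's action from its own past payoffs and its random variables. The agents have *private randomness* if these variables are independent across agents. They have *common randomness* if they can also read one shared random sequence, which is independent of the environment.

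### B. Regret and Tracking

For an interval $I$ of iterations and $z\in\mathcal A$, let

$$\mathrm{Reg}(I,z)=\mathbb E\sum_{t\in I}\big[\phi_t(z)-\phi_t(a(t))\big].$$

The *regret over $T$ iterations* is $\max_z\mathrm{Reg}(\{1,\dots,T\},z)$. The comparison is with a joint deviation of all agents, so staying at an undesirable Nash equilibrium causes linear regret. Following the idea of adaptive regret [15], we ask for a bound on every interval.

**Definition 1.** A rule is *$(\varepsilon,H)$-tracking*, where $\varepsilon,H>0$, if $\mathrm{Reg}(I,z)\le\varepsilon|I|+H$ for every environment, interval $I$ and $z\in\mathcal A$.

The following standard consequence explains the name.

**Proposition 1.** If a rule is $(\varepsilon,H)$-tracking and $\|\phi_{t+1}-\phi_t\|_\infty\le v$ for all $t$, then

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}\big[\max\phi_t-\phi_t(a(t))\big]\le2\varepsilon+\frac{2vH}{\varepsilon}.$$

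*Proof.* Cut time into intervals of length $w=\lceil H/\varepsilon\rceil$. On each interval, let $z$ maximize the first potential. The regret against $z$ is at most $2\varepsilon w$, and $z$ stays within $2v(w-1)$ of optimal. ∎

Unless stated otherwise, $O(\cdot)$ hides constants that depend only on $n,N,D$. The notation $\tilde O(\cdot)$ also hides a power of a logarithm, with exponent depending on $n$.

## III. Learning Algorithm and Main Results

In POCP, agent $i$ keeps a probability vector $p_i$ on the joint action set $\mathcal A$, whose elements we call *plans*. The vectors of different agents may be very different. Time is cut into *blocks* of $L>2D$ iterations, and the last $L'=L-2D$ iterations of a block form its *window*. For $\delta\in(0,1/4]$, set

$$K=\lceil N/\delta\rceil,\quad \ell=\lceil\log_2(nK+n+1)\rceil,\quad B=(1+\ell)^{n-1},\quad \eta=\frac{\delta}{NB^2},\quad\alpha=\delta\eta.$$

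For each block, the common randomness supplies the following independent and uniformly distributed objects:

- an ordering of the set $\mathcal A\times\{1,\dots,2^\ell\}$;
- a test plan $Z\in\mathcal A$ and a test time $\tau$ in the window;
- for each $j\in\mathcal V$, a level $r_j\in\{1,\dots,\ell\}$ and a map $h_j$ from the binary strings of length at most $\ell$ to $\{-1,1\}$.

**Algorithm 1: Payoff-based Ordered Credit Play (agent $i$)**

**Initialization:** Let $p_i$ be uniform. Execute Steps 1–5 in every block.

**Step 1:** Give each plan the score $s_i(z)=n\lfloor Kp_i(z)\rfloor+i$.

**Step 2:** Find the first pair $(z,u)$ in the ordering with $u\le s_i(z)$. The *base action* is $x_i=z_i$.

**Step 3:** Write $s_i(Z)$ in binary as $d_1\cdots d_\ell$, most significant digit first, and let $\bar d_r=1-d_r$. Set

$$b_i=h_i(d_1\cdots d_{r_i}),\qquad \beta_{ij}=(1-2d_{r_j})\,h_j(d_1\cdots d_{r_j-1}\bar d_{r_j})\quad(j\ne i).$$

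The *test action* is $Z_i$ if $b_i=1$, and $x_i$ otherwise.

**Step 4:** Reach $x_i$ within the first $D$ iterations and stay there until $\tau-D$. Follow a fixed route so as to play the test action at $\tau$. Return along a fixed route by $\tau+D$, unless the block ends first, and stay at $x_i$.

**Step 5:** For all $z\in\mathcal A$, set

$$\hat g_i(z)=N\,\mathbf 1[z=Z]\;b_i\,(2y_i(\tau)-1)\prod_{j\ne i}(1+\ell\beta_{ij}),$$

$$p_i(z)\leftarrow(1-\alpha)\frac{p_i(z)e^{\eta\hat g_i(z)}}{\sum_{z'}p_i(z')e^{\eta\hat g_i(z')}}+\frac\alpha N.$$

The scores lie in $\{1,\dots,2^\ell-1\}$, and different agents never have equal scores. Imagine that the agents switch to a plan $z$ one at a time, in decreasing order of their scores for it. Step 5 credits $z$ with an estimate of what agent $i$ would gain at its turn. The agent forms this estimate without knowing the order.

Several ingredients are known. Step 2 is correlated sampling [16], [17]. Step 3 compares integers by hashing prefixes, as in communication complexity [18]. One random test per block is used in [19], and the update in Step 5 is Fixed Share [20].

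We now state the main results. Assumptions 1 and 2 are in force in all of them, and $\varepsilon\in(0,1)$.

**Theorem 1.** With common randomness, POCP with $\delta=\varepsilon/(8n)$ and $L=\lceil D/\delta\rceil$ is $(\varepsilon,H)$-tracking for

$$H=512\,n^4DN\,\varepsilon^{-2}\big(\log_2(64n^2N/\varepsilon)\big)^{2n-1}.$$

In particular, the choice $\varepsilon=T^{-1/3}$ gives regret $\tilde O(T^{2/3})$ over $T$ iterations.

**Theorem 2.** With private randomness, there is for each $\varepsilon$ an $(\varepsilon,H)$-tracking rule with $H=O(\varepsilon^{-n-16})$. In particular, for each $T$ some rule has regret $O(T^{1-1/(n+17)})$ over $T$ iterations.

An environment has *order $k$* if each $\phi_t$ is a sum of functions of the actions of at most $k$ agents. The groups that interact may be unknown and may change at every iteration.

**Theorem 3.** Let $|\mathcal A_i|\le m$ for all $i$, and let $k$ be known. With common randomness, there is a rule that is $(\varepsilon,H)$-tracking on the environments of order $k$, where

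$$H\le C_k\,Dn^4(nm)^{15k}\varepsilon^{-10}$$

and $C_k$ depends only on $k$.

Theorem 3 bounds the number of iterations. It does not bound the computation per iteration.

**Theorem 4.** The following lower bounds hold even with exact payoffs.

(a) Let $|\mathcal A_i|=m$ for all $i$, and let $T\ge m^{n-1}/n$. Consider any central controller that sees all payoffs and chooses all actions. In some environment, its regret over $T$ iterations is at least $\frac1{32}(m^{n-1}/n)^{1/3}T^{2/3}$. If it is $(\varepsilon,H)$-tracking with $\varepsilon\le1/128$, then $H\ge c\,m^{n-1}/(n\varepsilon^2)$ for an absolute constant $c>0$.

(b) Every rule with private randomness has regret at least $T^{1-1/n}/40$ over $T$ iterations in some environment. If it is $(\varepsilon,H)$-tracking with $\varepsilon\le1/50$, then $H\ge(50\varepsilon)^{-n}/10$.

Thus the least possible $H$ is of order $\varepsilon^{-2}$, up to logarithms, with common randomness, and $\varepsilon^{-n-O(1)}$ without it. The exponent $2/3$ is also known to arise from switching costs [21], but part (a) holds even when movement is unconstrained.

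## IV. Proof of Main Results

For a given block, let $\bar U_i$ and $\bar\phi$ be the averages of $U_{i,t}$ and $\phi_t$ over its window. They again satisfy (1). For a comparator $z$ and base actions $x$, put $\Delta=\bar\phi(z)-\bar\phi(x)$.

### A. Common Randomness

For $S\subseteq\mathcal V$, let $x^{z,S}$ be the joint action that equals $z$ on $S$ and $x$ elsewhere. The first lemma is the central identity. We state it for a subset of the agents, as needed in Subsection B.

**Lemma 1.** Let $C\subseteq\mathcal V$. Fix vectors $p_i$, $i\in C$, and let these agents execute Steps 1 and 2 with the same uniform ordering. Let $\psi$ be a function of their actions that changes by at most $1$ when one action changes. Define

$$S_i(z)=\{j\in C:s_j(z)>s_i(z)\},\qquad g_i(z)=\mathbb E\big[\psi(x^{z,S_i(z)\cup\{i\}})-\psi(x^{z,S_i(z)})\big].$$

Then, for every $z\in\mathcal A$,

$$\Big|\psi(z)-\mathbb E\psi(x)-\sum_{i\in C}\big(g_i(z)-\langle p_i,g_i\rangle\big)\Big|\le n\delta.\tag{2}$$

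*Proof.* Let $S(z,u)=\{i\in C:s_i(z)\ge u\}$. Switching the members of this set to $z$ in decreasing order of score gives

$$\mathbb E\big[\psi(x^{z,S(z,u)})-\psi(x)\big]=\sum_{i\in S(z,u)}g_i(z).\tag{3}$$

For $u=1$, this reads $\psi(z)-\mathbb E\psi(x)=\sum_{i\in C}g_i(z)$.

Now choose a pair $(z,u)$ uniformly and independently, and move it to the front of the ordering. The new ordering is again uniform. Under it, the agents in $S(z,u)$ select $z$. For any other agent, the pairs that it would accept keep their relative order, so its selection is unchanged. Therefore $x^{z,S(z,u)}$ has the same law as $x$.

It follows that the left side of (3) sums to zero over all $(z,u)$. Since $i\in S(z,u)$ for exactly $s_i(z)$ values of $u$, we obtain

$$\sum_{i\in C}\sum_{z\in\mathcal A}s_i(z)g_i(z)=0.\tag{4}$$

Finally, $|p_i(z)-s_i(z)/(nK)|\le1/K$ and $|g_i(z)|\le1$. Hence (4) gives $|\sum_{i\in C}\langle p_i,g_i\rangle|\le nN/K\le n\delta$. ∎

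Summing (3) over $u$ is the usual formula for the Lovász extension of a set function [22]. The essential point is that these extensions cancel in (4).

We next show that each agent can estimate its own $g_i$.

**Lemma 2.** Let $g_i$ be as in Lemma 1, with $C=\mathcal V$ and $\psi=\bar\phi$. Conditionally on the earlier blocks,

$$\mathbb E\hat g_i(z)=g_i(z),\qquad|\hat g_i(z)|\le NB,\qquad\mathbb E\hat g_i(z)^2\le NB^2.$$

*Proof.* The two bounds follow from Step 5 and $\mathrm{Prob}[Z=z]=1/N$.

Condition on $x$ and on $Z=z$. The variable $b_i$ and the pairs $(b_j,\beta_{ij})$, $j\ne i$, are independent, and each of these variables has mean zero. The two strings hashed in $b_j$ and $\beta_{ij}$ coincide exactly when $r_j$ is the first position where $s_j(z)$ and $s_i(z)$ differ. At that position, the digit of $s_i(z)$ is $0$ if and only if $s_j(z)>s_i(z)$. Distinct strings have independent hashes, so

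$$\mathbb E[b_j\beta_{ij}]=\ell^{-1}\operatorname{sign}(s_j(z)-s_i(z)).$$

Every function $f$ on $\{-1,1\}$ is affine, and therefore

$$\mathbb E[(1+\ell\beta_{ij})f(b_j)]=f\big(\operatorname{sign}(s_j(z)-s_i(z))\big),\qquad\mathbb E[2b_if(b_i)]=f(1)-f(-1).\tag{5}$$

The joint action at the test time is $x^{z,\{j:b_j=1\}}$. Averaging over the payoff noise and over $\tau$ replaces $y_i(\tau)$ by the value of $\bar U_i$ at this joint action. The term $-1$ in $2y_i(\tau)-1$ contributes nothing, since $b_i$ has mean zero. Applying (5) to each agent in turn yields

$$\mathbb E[\hat g_i(z)\mid x,Z=z]=N\big[\bar U_i(x^{z,S_i(z)\cup\{i\}})-\bar U_i(x^{z,S_i(z)})\big].$$

The two joint actions differ only in coordinate $i$, so (1) lets us replace $\bar U_i$ by $\bar\phi$. ∎

For a comparator $z$, define in each block

$$\xi=\sum_{i\in\mathcal V}\big[\hat g_i(z)-\langle p_i,\hat g_i\rangle-\eta\langle p_i,\hat g_i^2\rangle\big],$$

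where $p_i$ is the vector before the update. Let $\Lambda=\eta^{-1}\ln(N/\alpha)$. The next lemma is the usual Fixed Share estimate.

**Lemma 3.** On every sample path, the sum of $\xi$ over any $J$ consecutive blocks is at most $n\Lambda+2n\delta J$.

*Proof.* We have $\eta|\hat g_i|\le1$, $e^u\le1+u+u^2$ for $u\le1$, and $\ln(1-\alpha)\ge-2\alpha$. Hence one update changes $\ln p_i(z)$ by at least

$$\eta\hat g_i(z)-\eta\langle p_i,\hat g_i\rangle-\eta^2\langle p_i,\hat g_i^2\rangle-2\alpha.$$

Sum over blocks and agents, use $\alpha/N\le p_i(z)\le1$, and divide by $\eta$. ∎

*Proof of Theorem 1.* Lemmas 1 and 2, with $\eta NB^2=\delta$, give $\mathbb E[\Delta-\xi]\le2n\delta$ in every block. By Lemma 3, $\mathbb E\sum\Delta\le n\Lambda+4n\delta J$ over any $J$ consecutive blocks.

At most $4D$ iterations of a block lie outside the window or have $a(t)\ne x$. If $I$ contains exactly $J$ complete blocks, it has fewer than $2L$ other iterations. Thus

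$$\mathrm{Reg}(I,z)\le L'\,\mathbb E\sum\Delta+4nDJ+2nL.\tag{6}$$

Since $LJ\le|I|$ and $D\le\delta L$, the right side is at most $8n\delta|I|+nL(\Lambda+2)$.

It remains to estimate the constant. We have $\ln(N/\alpha)=2\ln(NB/\delta)\le2n\ell$, so $2\le\Lambda\le2nN(1+\ell)^{2n-1}/\delta$. Together with $L\le2D/\delta$ and $1+\ell\le\log_2(64n^2N/\varepsilon)$, this gives the stated $H$. ∎

### B. Private Randomness

The agents must now create common randomness through their payoffs. We show that two agents either affect each other enough to pass a random seed, or interact so weakly that they do not need one. A related observation, that blocking communication also removes regret, is made for collisions in [13]. Here the environment can also imitate a sender. We therefore decode to a list and verify with a random key, in the spirit of [23].

Throughout this subsection, $\delta$ is sufficiently small in terms of $n,N,D$. Set

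$$L=\lceil\delta^{-7.2}\rceil,\qquad M=\lceil\delta^{-2.1}\rceil,\qquad\lambda=\delta/2^{n+2}.$$

An *epoch* consists of $M$ blocks, and an *era* of $\lceil\delta^{-n-8}\rceil$ epochs.

A *seed* is a value of the common random objects of POCP for $M$ blocks. Let $\Omega$ be the set of seeds, and let $\mathcal K$ be a set of $\lceil e^{1/\delta}\rceil$ *keys*. The set of *words* is

$$\mathcal W=\mathcal K\cup(\mathcal K\times\mathcal V\times\Omega),$$

so each word contains one key. Since $2^\ell=O(1/\delta)$, we have $\ln|\mathcal W|=O(\delta^{-3.1}\ln(1/\delta))$. We write $\operatorname{av}$ for the average over a window.

**Lemma 4.** There are codewords $c_w\in\{-1,1\}^{L'}$, $w\in\mathcal W$, with the following property. Write $c_X=\prod_{w\in X}c_w$, with products taken coordinatewise. For every $f\in[-1,1]^{L'}$, at most $2/\lambda^2$ sets $X\subseteq\mathcal W$ with $1\le|X|\le n$ satisfy $|\operatorname{av}(c_Xf)|\ge\lambda$.

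*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, the probability that $|\operatorname{av}(c_X)|>\lambda^2/2$ for some $X$ with $1\le|X|\le2n$ is at most $2(|\mathcal W|+1)^{2n}e^{-L'\lambda^4/8}$. This is less than $1$, because $L'\lambda^4$ has order $\delta^{-3.2}$. Fix a choice with no such $X$.

Suppose that $q$ sets satisfy the condition in the lemma. Since $c_Xc_{X'}=c_{X\triangle X'}$, suitable signs and the Cauchy–Schwarz inequality give

$$q^2\lambda^2\le\operatorname{av}\Big(\big(\textstyle\sum_X\pm c_X\big)^2\Big)\le q+q^2\lambda^2/2.$$

Hence $q\le2/\lambda^2$. ∎

These codewords are a deterministic part of the rule, so the environment may depend on them.

**Algorithm 2 (agent $i$)**

**At the start of an era:** Draw a uniform seed $\omega_i$ and hold the pair $(i,\omega_i)$. Denote the first component of the pair currently held by $\pi_i$.

**In each epoch:** With probability $1-\delta$, *play*: initialize POCP and run it for $M$ blocks with the seed currently held. Otherwise, *signal* as follows.

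1. Draw uniformly a role (caller, responder or bystander), a block number $\nu_i\in\{1,\dots,M\}$ and a key $\kappa_i$.
2. In each block, draw $a_i^+\in\mathcal A_i$ and $a_i^-\in\mathcal R_i(a_i^+)$ uniformly, and reach $a_i^+$ before the window. To *transmit* $w$, play $a_i^+$ or $a_i^-$ in the window according to the signs of $c_w$. When not transmitting, stay at $a_i^+$ and *hear* every word $w$ with $|\operatorname{av}(c_wy_i)|\ge\delta$.
3. A caller transmits $\kappa_i$ in block $\nu_i$ only. If it later hears words $(\kappa_i,j,\omega)$ with $j<\pi_i$, it replaces its pair by one such $(j,\omega)$ at the end of the epoch.
4. A responder picks uniformly one of the words $\kappa\in\mathcal K$ heard in block $\nu_i$, if there are any. In all later blocks of the epoch, it transmits the word made of $\kappa$ and its own pair.
5. A bystander never transmits.

Transmission is feasible by Assumption 1.

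Call a key *exposed* in an epoch if it occurs in a word of some set $X$, $1\le|X|\le n$, such that $|\operatorname{av}(c_XU_{i,\cdot}(a))|\ge\lambda$ for some block of the epoch, some $i$ and some fixed $a\in\mathcal A$. The exposed keys depend only on the environment. By Lemma 4, there are at most $2n^2NM/\lambda^2$ of them.

An epoch *fails* if a key drawn in it is exposed, or if

$$\big|\operatorname{av}\big(c_w(t)\,[y_i(t)-U_{i,t}(a(t))]\big)\big|>\delta/4$$

for some block, agent and word. By Azuma's inequality, the latter event has probability at most $2nM|\mathcal W|e^{-L'\delta^2/32}$. Hence, given any past, an epoch fails with probability at most $e^{-1/(2\delta)}$.

**Lemma 5.** Before the first failing epoch of an era has ended, every agent $i$ holds the pair $(\pi_i,\omega_{\pi_i})$.

*Proof.* Consider a block of an epoch that does not fail, and a caller $i$ that is not transmitting. Let $w$ be a word with key $\kappa_i$ that nobody transmits in this block. We show that $i$ does not hear $w$. The lemma then follows by induction, since every adopted pair was held by another agent.

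Let $S$ be the set of transmitting agents, with words $w_j$. Except in at most $2nD$ iterations of the window, the other agents stay at fixed actions, whether they play or signal. Outside those iterations,

$$U_{i,t}(a(t))=\sum_{\sigma\in\{-1,1\}^S}U_{i,t}(a^\sigma)\prod_{j\in S}\frac{1+\sigma_jc_{w_j}(t)}2$$

for certain joint actions $a^\sigma$ that do not depend on $t$.

Multiply by $c_w(t)$ and expand. This gives $4^{|S|}$ terms of the form $\pm2^{-|S|}c_X(t)U_{i,t}(a^\sigma)$, each with $w\in X$ and $|X|\le n$. Since $\kappa_i$ is not exposed,

$$|\operatorname{av}(c_wy_i)|\le2^n\lambda+2nD/L'+\delta/4<\delta.$$

Thus $i$ does not hear $w$. ∎

Say that $j$ *reaches* $i\ne j$ in a block if $|\bar U_i(a)-\bar U_i(a_j',a_{-j})|\ge4\delta$ for some $a\in\mathcal A$ and $a_j'\in\mathcal R_j(a_j)$. Two agents are *linked* in a block if each reaches the other. An epoch is *bad for* $\pi\in\mathcal V^n$ if some agents $i,j$ with $\pi_i\ne\pi_j$ are linked in at least two of its blocks.

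**Lemma 6.** In one era, the expected number of epochs that are bad for the current $\pi$ is $O(\delta^{-n-6.2})$.

*Proof.* Suppose that $j$ reaches $i$ through $(a,a_j')$, that $j$ transmits $w$ using $a_j^+=a_j$ and $a_j^-=a_j'$, and that all others stay at $a_{-j}$. Write $U^\pm=U_{i,\cdot}(a_j^\pm,a_{-j})$. Then

$$c_w\,U_{i,\cdot}(a(\cdot))=\tfrac12c_w(U^++U^-)+\tfrac12(U^+-U^-).$$

If the key of $w$ is not exposed and the epoch does not fail, then $|\operatorname{av}(c_wy_i)|\ge2\delta-\lambda-\delta/4\ge\delta$. So $i$ hears $w$.

Now let $\pi_j<\pi_i$, with $i$ and $j$ linked in blocks $\nu<\nu'$. With probability at least $(\delta/3)^nM^{-2}N^{-4}$, all of the following happen:

- All agents signal, with $i$ the caller, $j$ the responder and the rest bystanders.
- The block numbers are $\nu_i=\nu_j=\nu$.
- The actions drawn in block $\nu$ witness that $i$ reaches $j$, and those in block $\nu'$ witness that $j$ reaches $i$.

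Barring failure, $j$ then hears $\kappa_i$. It hears at most $2/\lambda^2$ words by Lemma 4, so it picks $\kappa_i$ with probability at least $\lambda^2/2$. Again barring failure, $i$ hears the reply in block $\nu'$, and $\pi_i$ decreases.

After subtracting the failure probability, we find that $\sum_i\pi_i$ decreases in a bad epoch with conditional probability at least a constant times $\delta^{n+6.2}$. Within an era this sum never increases, and it can decrease at most $n^2$ times. ∎

For a fixed epoch and a fixed $\pi$, define the *model run* as follows. The seeds $\omega_1,\dots,\omega_n$ are independent and uniform, all agents play, and agent $i$ uses $\omega_{\pi_i}$. By Step 4, the actions in the windows do not depend on the agents' positions at the start of the epoch.

**Lemma 7.** If the epoch is not bad for $\pi$, then the model run satisfies $\mathbb E\big[(\sum\Delta)^+\big]=O(\delta M)$ for every comparator $z$. The sum is over the blocks of the epoch.

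*Proof.* Group the agents into classes by the value of $\pi_i$. At most $n^2$ blocks contain a link between different classes. Consider any other block.

If $i$ and $j$ lie in different classes, one of them does not reach the other, say $j$ does not reach $i$. Then any change of $a_j$ alters $\bar U_i$ by at most $4D\delta$. By (1), the mixed second differences of $\bar\phi$ in $(a_i,a_j)$ equal those of $\bar U_i$, so their size is at most $8D\delta$. This conclusion is symmetric in $i$ and $j$. Hence a unilateral difference of $\bar\phi$ for a member of a class $C$ changes by at most $8nD\delta$ when the actions outside $C$ change.

Put $\psi_C(a)=\bar\phi(a_C,z_{-C})$. Moving from $x$ to $z$ class by class gives

$$\Delta=\sum_C[\psi_C(z)-\psi_C(x)]+O(\delta).\tag{7}$$

Let $i\in C$. Condition on the earlier blocks and on the current random objects of the other classes. This fixes the actions outside $C$ throughout the window. For $j\notin C$, agent $i$ computes the factor $1+\ell\beta_{ij}$ from the variables $(r_j,h_j)$ of its own seed. These variables affect nobody's action in this block, so the factor averages to $1$.

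For the members of $C$, apply (5) with $\tau$ fixed. The result is the unilateral difference of Lemma 2 within $C$, for the utility $U_{i,\tau}$ and with the outsiders at $a_{-C}(\tau)$. We have $a_{-C}(\tau)=x_{-C}$ except with probability at most $2nD/L'$. Averaging over $\tau$ and replacing $x_{-C}$ by $z_{-C}$ therefore gives

$$\mathbb E[\hat g_i(z')\mid\text{earlier blocks}]=g_i(z')+O(\delta)\quad\text{for all }z'\in\mathcal A,$$

where $g_i$ is defined in Lemma 1 for $C$ and $\psi_C$. The second moment bound of Lemma 2 is unchanged. By (2) and (7),

$$\mathbb E[\Delta-\xi\mid\text{earlier blocks}]\le O(\delta).$$

In every block, including the exceptional ones, $|\Delta-\xi|\le4nNB$. Write $\sum\Delta$ as $\sum\xi$, plus the conditional means of $\Delta-\xi$, plus a martingale. Lemma 3 and the orthogonality of martingale increments give

$$\mathbb E\big[(\textstyle\sum\Delta)^+\big]\le n\Lambda+O(\delta M)+4n^3NB+4nNB\sqrt M.$$

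Both $B$ and $\delta\Lambda$ are polylogarithmic in $1/\delta$, so the right side is $O(\delta M)$. ∎

*Proof of Theorem 2.* Fix an epoch. Let $G$ be the event that no earlier epoch of its era has failed, that the epoch is not bad for the current $\pi$, and that all agents play.

Let $F_\pi(\omega)$ be the conditional expectation of $(\sum\Delta)^+$ in the model run, given the seeds $\omega=(\omega_1,\dots,\omega_n)$. By Lemma 5, on $G$ and given the past and the seeds, the values of $\Delta$ have the same law as in that run. The current $\pi$ may depend on the seeds, so we sum over its at most $n^n$ values:

$$\mathbb E\big[\mathbf 1_G\textstyle\sum\Delta\big]\le\displaystyle\sum_{\pi:\text{ epoch not bad for }\pi}\mathbb EF_\pi(\omega)=O(\delta M).$$

On $G$, travel and tests cost $O(1)$ per block. Off $G$, the epoch costs at most $nML$. The probability that someone signals or that an earlier epoch of the era has failed is $O(\delta)$. The regret of the epoch is thus at most

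$$O(\delta ML)+nML\,\mathrm{Prob}[\text{the epoch is bad for the current }\pi].$$

An interval $I$ has fewer than $2ML$ iterations outside its complete epochs, and it meets at most $2+\delta^{n+8}|I|/(ML)$ eras. By Lemma 6 and $ML=O(\delta^{-9.3})$,

$$\mathrm{Reg}(I,z)\le O(\delta|I|+\delta^{-n-15.5}).$$

Take $\delta$ to be a sufficiently small constant multiple of $\varepsilon$. The bound over $T$ iterations follows with $\varepsilon=T^{-1/(n+17)}$. ∎

### C. Interactions of Bounded Order

*Proof of Theorem 3.* We keep the blocks and the movements of Step 4, and replace $p_i$ by a vector of low dimension.

*Features.* Fix an action $0$ in each $\mathcal A_i$. A feature $f$ consists of a set $S$ of between $1$ and $k$ agents and a nonzero action $f_j$ for each $j\in S$. Put $\chi_f(a)=\prod_{j\in S}\mathbf 1[a_j=f_j]$. The number $d$ of features is at most $(nm)^k$.

For $b\in\{-1,1\}^S$, let $a^{f,b}$ equal $f_j$ at each $j\in S$ with $b_j=1$, and $0$ at all other agents. Since the order is $k$, Möbius inversion gives $\bar\phi=\bar\phi(0)+\sum_f\theta_f\chi_f$, where

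$$\theta_f=\sum_b\Big(\prod_{j\in S}b_j\Big)\bar\phi(a^{f,b})=\sum_b\Big(\prod_{j\in S}b_j\Big)\bar U_i(a^{f,b})\quad\text{for every }i\in S.\tag{8}$$

The second equality holds because $\bar U_i-\bar\phi$ does not depend on $a_i$. In particular, $|\theta_f|\le2^k$.

*Base actions.* Agent $i$ keeps a point $\mu_i$ of $\mathcal M=\operatorname{conv}\chi(\mathcal A)\subseteq[0,1]^d$. Let $\gamma=\varepsilon/(2^{k+3}d)$. In each block, the common randomness supplies a uniformly shifted cubic grid of mesh $\gamma$. For each cell that meets $\mathcal M$, it also supplies a random plan whose expected feature vector lies in that cell. Agent $i$ takes $x_i$ from the plan of the cell containing $\mu_i$.

Fix a feature $f$ with agent set $S$. Let $\bar\mu$ be the average of the $\mu_j$, $j\in S$, and put

$$Q=\sum_{j\in S}\|\mu_j-\bar\mu\|_2^2,\qquad F_f=\mathbb E\chi_f(x).$$

Both are functions of $(\mu_j)_{j\in S}$. The grid separates these points with probability at most $\sum_{j\in S}\|\mu_j-\bar\mu\|_1/\gamma\le\sqrt{kdQ}/\gamma$. Otherwise they share a cell with $\bar\mu$. Hence

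$$|F_f-\bar\mu_f|\le\gamma+\sqrt{kdQ}/\gamma.$$

*Credits.* Let $\rho=\gamma^2/\sqrt{kd}$, and let $\mathbf e_f$ be the unit vector of coordinate $f$. For $i\in S$, define

$$G_{i,f}=\frac{\mathbf e_f}{|S|}+(F_f-\bar\mu_f)\frac{\mu_i-\bar\mu}{Q+\rho^2}.$$

Then $\sum_{i\in S}G_{i,f}=\mathbf e_f$, and

$$\Big|F_f-\sum_{i\in S}\langle\mu_i,G_{i,f}\rangle\Big|=|F_f-\bar\mu_f|\frac{\rho^2}{Q+\rho^2}\le2\gamma.$$

Let $g_i=\sum_f\theta_fG_{i,f}$, summed over the features that involve $i$. We obtain the following counterpart of (2):

$$\bar\phi(z)-\mathbb E\bar\phi(x)\le\sum_i\langle\chi(z)-\mu_i,g_i\rangle+\varepsilon/4.\tag{9}$$

*Estimation.* Say that a function of $(\mu_j)_{j\in S}$ has *weight* $W$ if it equals $W\,\mathbb E\prod_{j\in S}\sigma_j(\mu_j,\zeta)$ for some random variable $\zeta$ and functions $|\sigma_j|\le1$. Independent random rounding lets us assume $\sigma_j\in\{-1,1\}$. Weights can be increased. They add under sums, multiply under products and are preserved by averaging.

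The function $F_f$ has weight $1$ by its definition. So $F_f-\bar\mu_f$ has weight $2$, as does each coordinate of $\mu_i-\bar\mu$.

For the denominator we use random Fourier features [24]. Since $Q$ is a positive semidefinite quadratic form, $e^{-sQ}=\mathbb E\cos\sum_j\langle v_j,\mu_j\rangle$ for a suitable Gaussian vector $(v_j)$. Expanding the cosine into products of sines and cosines shows that $e^{-sQ}$ has weight $2^k$. Therefore

$$\frac1{Q+\rho^2}=\int_0^\infty e^{-s\rho^2}e^{-sQ}\,ds$$

has weight $2^k\rho^{-2}$. Every coordinate of $G_{i,f}$ thus has weight $W=2^{k+3}\rho^{-2}$. These representations do not depend on the environment.

For the test, the common randomness selects uniformly an agent $i$, a feature $f$ and a coordinate $f'$. If $f$ does not involve $i$, there is no test and no update. Otherwise, it supplies the variable $\zeta$ for coordinate $f'$ of $G_{i,f}$, together with independent uniform signs $u_j$. Each $j\in S$ computes $b_j=u_j\sigma_j(\mu_j,\zeta)$, and the agents play $a^{f,b}$ at the uniform test time $\tau$. Agent $i$ sets

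$$\hat g_i=nd^2W\,2^{|S|}\,y_i(\tau)\Big(\prod_{j\in S}u_j\Big)\mathbf e_{f'},$$

and all other agents use the estimate $0$.

Given $\zeta$, the vector $b$ is uniform and $\prod_ju_j=\prod_jb_j\prod_j\sigma_j$. By (8), the conditional mean of $2^{|S|}y_i(\tau)\prod_ju_j$ is $\theta_f\prod_j\sigma_j$. Averaging over $\zeta$ and the selection gives $\mathbb E\hat g_i=g_i$ for every agent. Moreover, $\sum_i\|\hat g_i\|_2^2\le Y^2$, where $Y=2^knd^2W$.

*Update.* Each agent replaces $\mu_i$ by the Euclidean projection of $\mu_i+\eta'\hat g_i$ onto $\mathcal M$, with $\eta'=\varepsilon/(2Y^2)$. As in [25], $\|\mu_i-\chi(z)\|_2^2$ decreases by at least $2\eta'\langle\chi(z)-\mu_i,\hat g_i\rangle-\eta'^2\|\hat g_i\|_2^2$, and it always lies in $[0,d]$. Summing over agents and $J$ consecutive blocks and using (9), we get

$$\mathbb E\sum\Delta\le ndY^2/\varepsilon+\varepsilon J/2.$$

With $L=\lceil8nD/\varepsilon\rceil$, inequality (6) gives $\mathrm{Reg}(I,z)\le\varepsilon|I|+L(ndY^2/\varepsilon+2n)$. Finally, $Y$ is at most $nd^7\varepsilon^{-4}$ times a constant depending only on $k$. ∎

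### D. Lower Bounds

*Proof of Theorem 4(a).* We build games in which good joint actions can be compared only by playing bad ones, as in partial monitoring [26].

Identify each $\mathcal A_i$ with $\mathbb Z_m$, and let $G=\{a:\sum_ia_i=0\}$, so that $|G|=m^{n-1}\ge2$. Let $a^{[i]}$ be the unique element of $G$ that agrees with $a$ outside coordinate $i$. Given bits $X_t(z)$, $z\in G$, put

$$\phi_t(a)=\begin{cases}(1+X_t(a))/2,&a\in G,\\0,&a\notin G,\end{cases}\qquad U_{i,t}(a)=\phi_t(a)+\frac{1-X_t(a^{[i]})}2.$$

The last term does not depend on $a_i$, so (1) holds. On $G$, all payoffs equal $1$. Off $G$, they lie in $\{0,1/2\}$ and reveal $n$ of the bits.

Under $P_0$, let all bits be independent and fair. Under $P_z$, give the bits $X_t(z)$ mean $1/2+\gamma$ instead, where $\gamma=\frac14(|G|/(nT))^{1/3}\le\frac14$. It suffices to bound the regret averaged over one of these laws.

Let $T_0$ be the expected number of iterations spent outside $G$ under $P_0$. The regret under $P_0$ against any fixed element of $G$ is $3T_0/4$. If $T_0>|G|/(32n\gamma^2)$, this exceeds the claimed bound.

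Otherwise, we argue as in [11]. The chain rule for the laws of the observed histories gives

$$\sum_{z\in G}\mathrm{KL}(P_0\|P_z)\le4n\gamma^2T_0\le|G|/8.$$

By Pinsker's and Jensen's inequalities, the expected fraction of time spent at $z$ under $P_z$, averaged over $z\in G$, is at most $1/|G|+1/4\le3/4$. Every iteration away from $z$ costs at least $\gamma/2$ in expectation. For some $z$, the regret is therefore at least $\gamma T/8$, which is the claimed bound.

For the bound on $H$, take $T=\lfloor|G|/(n(64\varepsilon)^3)\rfloor$. Then $\varepsilon T$ is at most half of the regret just obtained. ∎

*Proof of Theorem 4(b).* Label two actions of each agent $0$ and $1$, and let $z^0$ and $z^1$ be the joint actions with all components $0$ and all components $1$. Consider first the fixed game

$$U_i(a)=\frac{\mathbf 1[a_i=0]}{2n},\qquad\phi=\sum_iU_i.$$

Each payoff depends only on the agent's own action, so the action processes of the agents are independent. Let $q_t=\frac1n\sum_i\mathrm{Prob}[a_i(t)\ne0]$. Then $\mathrm{Reg}(I,z^0)=\frac12\sum_{t\in I}q_t$. By the inequality of arithmetic and geometric means, $\mathrm{Prob}[a(t)=z^1]\le q_t^n$.

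Suppose that an interval $I$ of length $w$ has $\mathrm{Reg}(I,z^0)\le w^{1-1/n}/40$. By Markov's inequality, at least $9w/10$ of its iterations have $q_t\le w^{-1/n}/2$. Form a second environment by adding $\mathbf 1[a=z^1]$ to the potential and to every utility in exactly these iterations. The utilities stay in $[0,1]$.

The runs in the two environments coincide until this bonus is first collected. That happens with probability at most $2^{-n}\le1/4$. The potential is at most $1/2$ without the bonus and equals $1$ with it. In the second environment, therefore,

$$\mathrm{Reg}(I,z^1)\ge\frac9{10}w-\Big(\frac34\cdot\frac w2+\frac14\,w\Big)\ge\frac w4.$$

Taking $I=\{1,\dots,T\}$ proves the first claim.

For the second claim, let $w=\lfloor(50\varepsilon)^{-n}\rfloor$, so that $w^{1-1/n}/40>\varepsilon w$. Under an $(\varepsilon,H)$-tracking rule, one of the consecutive intervals of length $w$ must then satisfy the supposition above. Hence $H\ge(1/4-\varepsilon)w\ge(50\varepsilon)^{-n}/10$. ∎

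## V. Application to Sensor Coverage Problem

### A. Problem Formulation

We take the coverage game of [1], [4] with a time-varying density $W_t\ge0$ on a finite mission space $\mathcal Q$. An agent at position $a_i$ senses a set $\mathcal D(a_i)\subseteq\mathcal Q$, and $n_q(a)$ is the number of agents that sense $q$. The utilities and the potential are

$$U_{i,t}(a)=\sum_{q\in\mathcal D(a_i)}\frac{W_t(q)}{n_q(a)},\qquad\phi_t(a)=\sum_{q\in\mathcal Q}W_t(q)\sum_{l=1}^{n_q(a)}\frac1l.$$

We assume that the density does not react to the agents, and scale it so that each set $\mathcal D(a_i)$ has mass at most $1$. Assumption 2 then holds. The mobility constraints in the experiments of [1] satisfy Assumption 1 whenever the obstacles leave the free cells connected.

### B. Adaptability to Environmental Changes

**Corollary 1.** Consider this game under Assumption 1.

(i) For an arbitrary sequence of densities, POCP with common randomness and $\varepsilon=T^{-1/3}$ has regret $\tilde O(T^{2/3})$ against the best fixed deployment.

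(ii) Suppose that $\sum_{q\in\mathcal D(a_i)}|W_{t+1}(q)-W_t(q)|\le v$ for all $t$, $i$ and $a_i$, where $v\in(0,1)$ is known. With suitable parameters, the long-run average expected loss against the best *current* deployment is $\tilde O(v^{1/4})$ with common randomness. It is $O(v^{1/(n+18)})$ with private randomness.

(iii) If each point of $\mathcal Q$ is within sensing reach of at most $k$ agents, over all of their actions, then the polynomial bound of Theorem 3 applies with common randomness.

*Proof.* Part (i) is Theorem 1. In (ii), the inequality $\sum_{l\le n_q}1/l\le n_q$ gives $\|\phi_{t+1}-\phi_t\|_\infty\le nv$. Apply Proposition 1 with Theorem 1 and $\varepsilon=v^{1/4}$, or with Theorem 2 and $\varepsilon=v^{1/(n+18)}$. In (iii), the term of $\phi_t$ for each point $q$ depends on at most $k$ actions. ∎

After scaling, part (ii) applies to a slowly moving Gaussian density such as that in the second experiment of [1]. The corollary concerns the algorithms of this paper and makes no claim about PIPIP. Its constants are much too large to be informative over the thousand iterations of that experiment.

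## VI. Conclusion

We have shown that agents who see only their own payoffs can compete with the best joint action on every time interval, in any sequence of constrained potential games with bounded utilities that is fixed in advance. With common randomness the optimal regret exponent is $2/3$, the same as for a central controller. With private randomness it lies between $1-1/n$ and $1-1/(n+17)$. With common randomness and interactions of bounded order, polynomially many iterations suffice. We have not determined the exact exponent for private randomness, nor whether the logarithmic factor in Theorem 1 is necessary. The exponents in Theorem 3 have not been optimized.

## References

[1] T. Goto, T. Hatanaka and M. Fujita, "Payoff-based Inhomogeneous Partially Irrational Play for Potential Game Theoretic Cooperative Control of Multi-agent Systems," arXiv:1107.4838, 2011.

[2] J. R. Marden, G. Arslan and J. S. Shamma, "Cooperative Control and Potential Games," *IEEE Trans. on Systems, Man and Cybernetics, Part B*, Vol. 39, No. 6, pp. 1393–1407, 2009.

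[3] D. Monderer and L. Shapley, "Potential Games," *Games and Economic Behavior*, Vol. 14, No. 1, pp. 124–143, 1996.

[4] M. Zhu and S. Martínez, "Distributed Coverage Games for Mobile Visual Sensor Networks," arXiv:1002.0367, 2010.

[5] J. R. Marden and J. S. Shamma, "Revisiting Log-linear Learning: Asynchrony, Completeness and Payoff-based Implementation," *Games and Economic Behavior*, Vol. 75, No. 2, pp. 788–808, 2012.

[6] A. Maddux, R. Ouhamma and M. Kamgarpour, "Finite-time Convergence to an ε-efficient Nash Equilibrium in Potential Games," arXiv:2405.15497, 2024.

[7] Y. Lim and J. S. Shamma, "Robustness of Stochastic Stability in Game Theoretic Learning," in *Proc. of the American Control Conference*, 2013.

[8] B. Duvocelle, P. Mertikopoulos, M. Staudigl and D. Vermeulen, "Multi-agent Online Learning in Time-varying Games," arXiv:1809.03066, 2018.

[9] I. Anagnostides, I. Panageas, G. Farina and T. Sandholm, "On the Convergence of No-regret Learning Dynamics in Time-varying Games," arXiv:2301.11241, 2023.

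[10] Z. Xu, X. Lin and V. Tzoumas, "Bandit Submodular Maximization for Multi-robot Coordination in Unpredictable and Partially Observable Environments," arXiv:2305.12795, 2023.

[11] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The Nonstochastic Multiarmed Bandit Problem," *SIAM Journal on Computing*, Vol. 32, No. 1, pp. 48–77, 2002.

[12] S. Bubeck, Y. Li, Y. Peres and M. Sellke, "Non-stochastic Multi-player Multi-armed Bandits: Optimal Rate with Collision Information, Sublinear Without," arXiv:1904.12233, 2019.

[13] C. Gan, "Square-root Regret for Adversarial Multiplayer Bandits without Collision Information or Shared Randomness," arXiv:2610.05688, 2026.

[14] H. P. Borowski, J. R. Marden and J. S. Shamma, "Learning Efficient Correlated Equilibria," arXiv:1512.02160, 2015.

[15] E. Hazan and C. Seshadhri, "Efficient Learning Algorithms for Changing Environments," in *Proc. of ICML*, 2009.

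[16] A. Z. Broder, "On the Resemblance and Containment of Documents," in *Proc. of Compression and Complexity of Sequences*, 1997.

[17] J. Kleinberg and É. Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields," *Journal of the ACM*, Vol. 49, No. 5, pp. 616–639, 2002.

[18] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[19] B. Awerbuch and R. Kleinberg, "Adaptive Routing with End-to-end Feedback: Distributed Learning and Geometric Approaches," in *Proc. of STOC*, 2004.

[20] M. Herbster and M. K. Warmuth, "Tracking the Best Expert," *Machine Learning*, Vol. 32, No. 2, pp. 151–178, 1998.

[21] O. Dekel, J. Ding, T. Koren and Y. Peres, "Bandits with Switching Costs: $T^{2/3}$ Regret," in *Proc. of STOC*, 2014.

[22] L. Lovász, "Submodular Functions and Convexity," in *Mathematical Programming: The State of the Art*, Springer, pp. 235–257, 1983.

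[23] M. Langberg, "Private Codes or Succinct Random Codes That Are (Almost) Perfect," in *Proc. of FOCS*, 2004.

[24] A. Rahimi and B. Recht, "Random Features for Large-scale Kernel Machines," in *Advances in Neural Information Processing Systems*, 2007.

[25] M. Zinkevich, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," in *Proc. of ICML*, 2003.

[26] N. Cesa-Bianchi, G. Lugosi and G. Stoltz, "Regret Minimization under Partial Monitoring," *Mathematics of Operations Research*, Vol. 31, No. 3, pp. 562–580, 2006.
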